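\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amstext,amssymb}
\begin{document}

\title{The cost of supermodularity\\ for complementary choice functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilov proved that every complementary choice function on a finite set of $n$ items is generated by a supermodular utility. We ask how many items must interact at once in such a utility. For large $n$ we construct a complementary choice function that has a quadratic utility, while the least polynomial degree of a supermodular utility is $\gamma n+O(\log n)$, where $\gamma=1/\log_2(2+\sqrt3)=0.526\ldots$ Degree $0.78n+O(\log n)$ always suffices. Without supermodularity the worst-case degree is exactly $\lceil n/2\rceil$ for $n\ge5$. If the utility has to be a sum of supermodular functions of $k$ items each, the worst-case value of $k$ is exactly $n-2$ for $n\ge10$.
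\end{abstract}

A choice function is complementary if it is monotone and consistent. Rostek and Yoder \cite{RY} used such functions in the theory of stable contracts and observed that they arise from maximization of supermodular set-functions. Danilov \cite[Theorem 3]{Dan} proved the converse on finite sets. So, once the choice is complementary, we lose nothing by assuming that the utility is supermodular. Chambers and Echenique \cite{CE} have a result in the same spirit for strictly monotone preferences.

Danilov's utility gives a bonus for each bundle that is chosen in full, and a bundle may contain all $n$ items. In applications one usually bounds the number of items that interact, as with $k$-additive capacities \cite{Gr} and hypergraph valuations \cite{FF}. We study how far the representation theorem can be improved in this direction. One can bound either the polynomial degree of a supermodular utility or the number of arguments of its supermodular summands.

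Under a bound on the degree, supermodularity is no longer free. Our main example has a utility of degree two, but every supermodular utility for it has degree at least $0.526n$ for large $n$ (Theorem 3). This is more than any complementary choice function needs without supermodularity (Theorem 1). Still, the degree can always be lowered to about $0.78n$ (Theorem 2). We do not determine the worst-case constant between these two numbers. For supermodular summands we get the exact answer when $n\ge10$: two arguments can be saved, and three cannot (Theorem 4).

We know of no earlier bounds for these questions, except the bound $n$ given by \cite{Dan}. The closest works measure other things. Hamze Bajgiran and Echenique \cite{BE} count the weak orders or binary classifiers needed to represent a closure operator, which is the dual of a complementary choice function. \v Zivn\'y, Cohen and Jeavons \cite{ZCJ} show that some submodular functions cannot be expressed by binary ones, even with auxiliary variables. There the values of the function are prescribed. Here there are no auxiliary items, but only the maximizers are prescribed, so a lower bound must cover all utilities at once. We borrow symmetrization and the parity argument from Minsky and Papert \cite{MP}. Approximation of a conjunction by polynomials with very small error is also a known tool, see \cite{BCWZ}.

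\section{Definitions}

Throughout, $X$ is a set of $n\ge2$ items. We write $A+x$ and $A-x$ for adding and deleting an item, and $[P]$ for the indicator of a statement $P$.

A \emph{choice function} (CF) assigns a subset $f(A)\subseteq A$ to each $A\subseteq X$. It is \emph{complementary} if $A\subseteq B$ implies $f(A)\subseteq f(B)$, and $f(A)\subseteq B\subseteq A$ implies $f(B)=f(A)$. A set $U$ with $f(U)=U$ is called \emph{open}. We use the following description from \cite[Section 2]{Dan}. The open sets of a complementary CF include $\emptyset$ and are closed under unions, and $f(A)$ is the largest open subset of $A$. Every family that contains $\emptyset$ and is closed under unions defines a complementary CF in this way. A \emph{base} is a nonempty family of open sets whose unions give all open sets.

A set-function $u:2^X\to\mathbb R$ \emph{generates} $f$ if, for every $A$, the set $f(A)$ maximizes $u$ on the subsets of $A$ and lies in every other maximizer. Subtracting $\varepsilon|A|$ with a small $\varepsilon>0$ makes the maximizers unique, so our theorems do not depend on this way of breaking ties.

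The function $u$ is \emph{supermodular} if $u(A)+u(B)\le u(A\cup B)+u(A\cap B)$ for all $A,B$. Equivalently, all second differences $u(A+x+y)-u(A+x)-u(A+y)+u(A)$, with distinct $x,y\notin A$, are nonnegative. The functions $e_S(A)=[S\subseteq A]$ are supermodular. Every set-function has a unique expansion $\sum_S w_Se_S$, and its \emph{degree} is the largest $|S|$ with $w_S\ne0$.\medskip

\textbf{Definition.} Let $f$ be a complementary CF. Denote by $\deg f$ the least degree of a function generating $f$, and by $\deg^+f$ the least degree of a supermodular function generating $f$. The \emph{arity} $\operatorname{ar}f$ is the least $k$ such that $f$ is generated by a sum of supermodular functions, each depending on at most $k$ items.\medskip

By Danilov's theorem these numbers exist, and
$$
\deg f\le\deg^+f\le\operatorname{ar}f\le n.
$$
We do not require utilities to be monotone, since that would leave no room for improvement. Indeed, if only $\emptyset$ and $X$ are open, every monotone generating function is a constant plus a positive multiple of $e_X$.\medskip

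\textbf{Lemma 1.} \emph{A function $u$ generates a complementary CF $f$ if and only if}

(G1) \emph{$u(A)\le u(f(A))$ for all $A$, and}

(G2) \emph{$u(V)<u(U)$ for all open sets $V\subsetneq U$.}

\noindent\emph{If $u$ is supermodular and satisfies} (G1), \emph{it suffices to check} (G2) \emph{for $U$ in a base.}\medskip

Proof. Both conditions are clearly necessary. If they hold and $B\subseteq A$, then $u(B)\le u(f(B))\le u(f(A))$. Equality requires $f(B)=f(A)$, and then $B\supseteq f(A)$.

For the last assertion take open sets $V\subsetneq U$ and a member $W\subseteq U$ of the base with $W\not\subseteq V$. Then
$$
u(V\cup W)-u(V)\ge u(W)-u(V\cap W)\ge u(W)-u(f(V\cap W))>0.
$$
Replace $V$ by $V\cup W$ and repeat until $U$ is reached. $\Box$

\section{Arbitrary utilities}

To see what supermodularity costs, we first find the degree needed without it. A \emph{transversal} of a family of disjoint pairs consists of one item from each pair.\medskip

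\textbf{Theorem 1.} \emph{For $n\ge5$, the maximum of $\deg f$ over complementary CFs on $X$ is $\lceil n/2\rceil$.}\medskip

Proof. Put $d=\lceil n/2\rceil\ge3$ and
$$
q(t)=\prod_{0\le i<d,\ i\ne d-2}(t-i),\qquad h(t)=\sum_{0\le i<t}q(i).
$$
Then $h$ is a polynomial of degree $d$. On $\{0,\dots,d-1\}$ the only nonzero value of $q$ is $q(d-2)=-(d-2)!$. Also $q(t)\ge d!/2>(d-2)!$ for $t\ge d$. Hence $h$ is nonincreasing on $\{0,\dots,d\}$, and $h(t)>h(t')$ for integers $t>d$ and $0\le t'<t$.

Let $f$ be complementary. For each non-open $B$ with $|B|>d$ fix an item $x_B\in B\setminus f(B)$, and put
$$
u(A)=h(|A|)+K\sum_{U\text{ open},\ |U|\le d}e_U(A)-K\sum_B[x_B\in A\subseteq B],
$$
where $K$ exceeds the oscillation of $h$ on $\{0,\dots,n\}$. A term of the last sum has degree $1+n-|B|\le d$ and vanishes on open sets. The first sum has the same value at $A$ and at $f(A)$. So (G1) holds for $|A|\le d$ by the choice of $h$, and for larger non-open $A$ thanks to the term $B=A$. Condition (G2) holds for $|U|>d$ by the choice of $h$, and for smaller $U$ thanks to the term $e_U$. Thus $\deg f\le d$.

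For the lower bound take $d-1$ disjoint pairs and one more item $z$. Mark an item in each pair, and let $\pi(W)$ be the number of marked items in a transversal $W$. Declare a set open if it omits $z$ or contains a transversal with even $\pi(W)$. If $u$ generates this CF, then $u(W+z)-u(W)$ is positive for even $\pi(W)$ and nonpositive for odd $\pi(W)$. Therefore
$$
\sum_W(-1)^{\pi(W)}\bigl(u(W+z)-u(W)\bigr)>0.
$$
But this sum vanishes for $e_S$ with $|S|<d$, because $S$ misses $z$ or one of the pairs. $\Box$

\section{Supermodular polynomials}

Both bounds of this section rest on one classical extremal problem. For integers $0\le d\le k$ put
$$
\tau(k,d)=\binom{2k}{k+d}\Big/\binom{2k}{k}=\frac{k!^2}{(k-d)!\,(k+d)!}.
$$

\textbf{Lemma 2.} \emph{The minimum of $(1-p(0))^2+\sum_{t=1}^kp(t)^2$ over real polynomials $p$ of degree less than $d$ equals $\tau(k,d)$.}\medskip

Proof. Let $Q_0,\dots,Q_k$ be the Hahn polynomials with parameters $\alpha=\beta=0$, see \cite[Section 9.5]{KLS}. They are orthogonal for the counting measure on $\{0,\dots,k\}$, the degree of $Q_i$ is $i$, and
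$$
Q_i(0)=1,\qquad \|Q_i\|^2=\frac{(k-i)!\,(k+i+1)!}{(2i+1)\,k!^2}.
$$
Our minimum is the squared distance from the indicator of $0$ to the span of $Q_0,\dots,Q_{d-1}$. This is $\sum_{i=d}^k\|Q_i\|^{-2}$. The sum telescopes, since $\|Q_i\|^{-2}=\tau(k,i)-\tau(k,i+1)$, where $\tau(k,k+1)=0$. $\Box$\medskip

We shall estimate $\tau$ using
\begin{equation}\label{bin}
\sum_{j=-k}^k\binom{2k}{k+j}\lambda^{2j}=(\lambda+\lambda^{-1})^{2k},\qquad \frac{4^k}{2k+1}\le\binom{2k}k\le4^k.
\end{equation}
For the upper bound we approximate Danilov's function and then repair the errors by a quadratic term.\medskip

\textbf{Proposition 1.} \emph{Let $\mathcal B$ be a base for a complementary CF $f$. Let $\lambda>1$ and $\mu=(\lambda+\lambda^{-1})/2$. Then}
$$
\deg^+f\le\max\Bigl\{2,\ \log_\lambda\Bigl(7n^3\sum_{U\in\mathcal B}\mu^{|U|}\Bigr)\Bigr\}.
$$

Proof. As in \cite{Dan}, start from the supermodular function $u_0=\sum_{U\in\mathcal B}e_U$. It satisfies $u_0(A)=u_0(f(A))$, and $u_0(U)\ge u_0(V)+1$ for open $V\subsetneq U$.

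Let $d$ be the least integer strictly greater than the logarithm in the statement. Keep the terms $e_U$ with $|U|<d$. If $k=|U|\ge d$, replace $e_U(A)$ by $p(|U\setminus A|)$, where $p$ is optimal in Lemma 2. By (\ref{bin}) this changes each value by at most
$$
\sqrt{\tau(k,d)}\le\sqrt{2k+1}\,\mu^k\lambda^{-d}.
$$
We obtain a function $v$ of degree less than $d$ with
$$
\varepsilon:=\max_A|v(A)-u_0(A)|<\frac{\sqrt{2n+1}}{7n^3}\le\frac1{2n^2+2}.
$$
Put $u(A)=v(A)+2\varepsilon(n-|A|)^2$. The second differences of $v$ are at least $-4\varepsilon$, and those of the added term equal $4\varepsilon$. So $u$ is supermodular. If $A\ne f(A)$, the added term is larger at $f(A)$ than at $A$ by at least $2\varepsilon$, which gives (G1). For open $V\subsetneq U$ we have $u(U)-u(V)\ge1-2\varepsilon-2\varepsilon n^2>0$. $\Box$\medskip

\textbf{Theorem 2.} \emph{Every complementary CF on $X$ satisfies}
$$
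\deg^+f\le0.78n+\log_2n+1.
$$

Proof. Take all open sets as the base, and $\lambda=8$. The sum in Proposition 1 is at most $(1+\mu)^n=(81/16)^n$, and $\log_8(81/16)<0.78$. $\Box$\medskip

We turn to the main example.\medskip

\textbf{Example 1.} Partition $X$ into an item $z$, a set $Y$ with $|Y|\ge3$, and pairs $P_1,\dots,P_s$ with $s\ge2$. Call a set \emph{admissible} if it contains $z$, meets every pair, and misses at most one item of $Y$. Put $f(A)=A$ for admissible $A$, and $f(A)=\emptyset$ otherwise. Supersets of admissible sets are admissible, so $f$ is complementary.

This CF has a quadratic utility. The number $N(A)$ of pairs met by $A$ has degree two. Put
$$
w(A)=|A\cap Y|+2N(A)-(|Y|-1+2s)[z\in A],
$$
$$
u(A)=|A|+n\,w(A)-(2n+1)\,|A|\,[z\notin A].
$$
On admissible sets $w$ is nonnegative and nondecreasing, so $u$ is positive and strictly increasing there. For an inadmissible set we have $w(A)\le-1$ if $z\in A$, and $w(A)\le2|A|$ if $z\notin A$. In both cases $u(A)\le0=u(\emptyset)$. By Lemma 1, $u$ generates $f$.\medskip

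In this utility the penalties are comparable with the rewards. The next lemma shows that supermodularity forces them to be exponentially smaller, on all sets containing $z$.\medskip

\textbf{Lemma 3.} \emph{Let a supermodular function $u$ with $u(\emptyset)=0$ generate the CF of Example 1. Put $M=\max_{y\in Y}u(X-y)$. Then $M>0$, and every inadmissible set $A$ containing $z$ satisfies}
$$
-4n^22^{-s}M\le u(A)\le0.
$$

Proof. By Lemma 1, $u$ is positive on admissible sets and $\varphi=-u$ is nonnegative on inadmissible ones. If $A\cup B$ is inadmissible, so is $A\cap B$, and supermodularity gives
\begin{equation}\label{sub}
\max\{\varphi(A\cup B),\varphi(A\cap B)\}\le\varphi(A)+\varphi(B).
\end{equation}
If an admissible set $A$ contains a whole pair $P_j=\{a,b\}$, then
\begin{equation}\label{split}
u(A)\ge u(A-a)+u(A-b)+\varphi(A\setminus P_j),
\end{equation}
and all three terms on the right are nonnegative.

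For $y\in Y$ and $1\le i\le s$, let $\mathcal W(y,i)$ be the family of the $2^{s-1}$ sets formed by $z$, the set $Y-y$, and a transversal of the pairs other than $P_i$. Starting from $X-y$, apply (\ref{split}) to the pairs one after another, leaving $P_i$ for last. We get
\begin{equation}\label{sum}
M\ge u(X-y)\ge\sum_{W\in\mathcal W(y,i)}u(W\cup P_i)\ge\sum_{W\in\mathcal W(y,i)}\varphi(W).
\end{equation}

Now fix any $a\in X$, possibly $a=z$, and choose $i$ with $a\notin P_i$. For each $y\in Y-a$ let $W_y$ be uniformly random among the members of $\mathcal W(y,i)$ containing $a$. There are at least $2^{s-2}$ such members, so by (\ref{sum}) the expectation of $\varphi(W_y)$ is at most $2^{2-s}M$. Since $|Y-a|\ge2$, we can couple two of these random sets so that they make opposite choices in every pair $P_j$ with $j\ne i$ and $a\notin P_j$. Then $\bigcap_yW_y=\{z,a\}$. All $W_y$ lie in the inadmissible set $X\setminus P_i$, so (\ref{sub}) yields $\varphi(\{z,a\})\le\sum_y\varphi(W_y)$. Taking expectations,
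$$
\varphi(\{z,a\})\le4n2^{-s}M.
$$
Finally, an inadmissible set $A\ni z$ is the union of the sets $\{z,a\}$ with $a\in A$, and (\ref{sub}) completes the proof. $\Box$\medskip

\textbf{Theorem 3.} \emph{Let $\gamma=1/\log_2(2+\sqrt3)=0.5263\ldots$ For every sufficiently large $n$ there is a complementary CF $f$ on $n$ items such that}
$$
\deg f\le2\qquad\text{\emph{and}}\qquad|\deg^+f-\gamma n|=O(\log n).
$$

Proof. Put $\lambda=2+\sqrt3$, so that $\lambda+\lambda^{-1}=4$ and $\lambda^\gamma=2$. Take Example 1 with
$$
k=\Bigl\lfloor\frac{2\gamma}{\sqrt3}(n-4\log_2n)\Bigr\rfloor,\qquad s=n-2-k,\qquad|Y|=k-s+1.
$$
The number of items is $1+|Y|+2s=n$. Since $2\gamma/\sqrt3=0.607\ldots$, we have $s\ge2$ and $|Y|\ge3$ for large $n$. We have already seen that $\deg f\le2$.

\emph{Upper bound.} The minimal admissible sets form a base. There are $|Y|2^s$ of them, each of size $k+1$. Here $\mu=2$, so the sum in Proposition 1 equals $|Y|2^{n-1}$. Hence $\deg^+f\le\gamma n+O(\log n)$.

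\emph{Lower bound.} Let $j$ be the index of a largest term of the sum in (\ref{bin}). Then $k+j$ is a mode of the binomial distribution with $2k$ trials and success probability $\lambda/4$, so $|j-\sqrt3k/2|\le1$. It follows that $0\le j\le k$ for large $n$, that $j\ge\gamma n-O(\log n)$, and that $\lambda^j\le\lambda2^n/n^4$. The largest term is at least $16^k/(2k+1)$, whence
\begin{equation}\label{tau}
\tau(k,j)\ge\frac{4^k\lambda^{-2j}}{2k+1}\ge\frac{n^8}{16\lambda^2(2k+1)}\,4^{-s}.
\end{equation}

Suppose that a supermodular function $u$ of degree less than $j$ generates $f$, with $u(\emptyset)=0$. Choose $y\in Y$ with $u(X-y)=M$, as in Lemma 3. Divide $X-y-z$ into $k$ \emph{blocks}: the $s$ pairs and the singletons of $Y-y$. Let $p(t)$ be the average of $u/M$ over the sets obtained from $X-y$ by deleting $t$ blocks.

If $y\in S$, the corresponding average of $e_S$ is zero. Otherwise it is $\binom{k-t}r/\binom kr$, where $r\le|S|$ is the number of blocks met by $S$. So $p$ is a polynomial of degree less than $j$. We have $p(0)=1$. For $t\ge1$ the sets in the average are inadmissible and contain $z$, so $|p(t)|\le4n^22^{-s}$ by Lemma 3. Lemma 2 now gives $\tau(k,j)\le16kn^44^{-s}$. For large $n$ this contradicts (\ref{tau}). Thus $\deg^+f\ge j$. $\Box$

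\section{Supermodular summands}

The polynomials of Theorem 2 may have coefficients of both signs, and only the whole sum is known to be supermodular. In Danilov's construction each term is supermodular. If we want to keep this feature, very little can be saved.\medskip

\textbf{Theorem 4.} \emph{For $n\ge10$, the maximum of $\operatorname{ar}f$ over complementary CFs on $X$ is $n-2$. It is attained by a CF with $\deg f\le3$.}\medskip

This follows from Propositions 2 and 3 below. We begin with the examples.

A \emph{rule} $p\xrightarrow{q}y$ involves three distinct items. A set violates it if it contains $y$ but neither $p$ nor $q$. We call $\{p,q\}$ the \emph{support} of the rule and $\{p,q,y\}$ its \emph{triple}. Given a list of rules, declare a set open if it violates none of them. This defines a complementary CF $f$. By Lemma 1 it is generated by the cubic function
$$
|A|-n\cdot(\text{the number of rules violated by }A).
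$$
Call the list \emph{clean} if each support lies in only one triple, equal triples being identified.\medskip

\textbf{Example 2.} Let $n\ge6$ be even. Take two items $a,b$ and arrange the others in a cycle $C$ of rules with alternating labels:
$$
y_1\xrightarrow{a}y_2\xrightarrow{b}y_3\xrightarrow{a}\cdots\xrightarrow{a}y_{n-2}\xrightarrow{b}y_1.
$$
The list is clean, because the tail of an arrow lies on no other arrow with the same label. The set $C=X\setminus\{a,b\}$ is open.\medskip

\textbf{Example 3.} Let $n\ge11$ be odd, and let $X$ consist of $a,b,t,a',b',t'$ and $y_1,\dots,y_\ell$, where $\ell=n-6$. Take the alternating cycle $C$,
$$
y_1\xrightarrow{a}b'\xrightarrow{b}y_2\xrightarrow{a}y_3\xrightarrow{b}a'\xrightarrow{a}y_4\xrightarrow{b}y_5\ \cdots\ y_\ell\xrightarrow{a}t\xrightarrow{b}y_1,
$$
and one more rule $t'\xrightarrow{a}t$. This is the first half of the list. The second half is its image under the involution that exchanges $a,b,t$ with $a',b',t'$ and fixes each $y_i$. It consists of a cycle $C'$ and the rule $t\xrightarrow{a'}t'$.

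The first half is clean for the same reason as in Example 2, and each of its supports contains $a$ or $b$. The second half has four triples containing $a$ or $b$. Two of them, $\{b,b',y_2\}$ and $\{a,a',y_4\}$, also occur in the first half. The other two, $\{a',b,y_1\}$ and $\{a,b',y_3\}$, contain no support from the first half. By symmetry the whole list is clean. The sets
$$
U=X\setminus\{a,b\}=C+t',\qquad U'=X\setminus\{a',b'\}=C'+t
$$
are open, since neither $\{a,b\}$ nor $\{a',b'\}$ is a support.\medskip

\textbf{Proposition 2.} \emph{The CFs of Examples 2 and 3 have arity at least $n-2$.}\medskip

Proof. For a rule $\rho$ of the form $p\xrightarrow{q}y$ and a set-function $g$, put
$$
\Delta_\rho g=g(X\setminus\{p,q\})-g(X\setminus\{p,q,y\}).
$$
The set $X\setminus\{p,q\}$ violates $\rho$, whereas $X\setminus\{p,q,y\}$ is open because the list is clean. So every generating function $u$ has $\Delta_\rho u\le0$ by (G1).

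Let $g$ be supermodular and $y\in A$. The inequality
$$
g(A)-g(A-y)\le\Delta_\rho g
$$
holds if $A$ misses the support of $\rho$, by supermodularity. It also holds if $g$ does not depend on $y$, since then both sides vanish. In either case we say that $\rho$ \emph{pays} for deleting $y$ from $A$.

Suppose that $u$ is a sum of supermodular functions of at most $n-3$ items each. Let $g$ be a summand, and let $R$ be a set of three items on which it does not depend.

In Example 2 the set $R$ meets $C$. Delete the items of $C$ in cyclic order, starting with an item of $R$. Each rule pays for exactly one deletion, so $g(C)-g(\emptyset)\le\sum_\rho\Delta_\rho g$. Summing over $g$ gives $u(C)\le u(\emptyset)$, contrary to (G2).

In Example 3 we claim that
\begin{equation}\label{odd}
g(U)+g(U')-2g(\emptyset)\le\sum_\rho\Delta_\rho g,
\end{equation}
where the sum runs over all entries in both halves of the list. It suffices to empty $U$ and $U'$ so that every entry pays exactly once.

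Assume first that $R$ meets both cycles. Delete $C$ from $U$ as before. There remains $\{t'\}$, and $t\xrightarrow{a'}t'$ pays for the last deletion. Treat $U'$ symmetrically.

Otherwise, by symmetry, $R=X\setminus C=\{a,b,t'\}$. From $U$ delete $t'$ first; the rule $t\xrightarrow{a'}t'$ pays because $t'\in R$. Next delete $t$, for which $t'\xrightarrow{a}t$ pays, and then the rest of $C$ in cyclic order. The rule $y_\ell\xrightarrow{a}t$ is still unused. From $U'$ delete $C'$ in cyclic order, starting with $a\in R$. There remains $\{t\}$, and the unused rule pays for the last deletion.

This proves (\ref{odd}). Summing over $g$ gives $u(U)+u(U')\le2u(\emptyset)$, again contrary to (G2). $\Box$\medskip

For the matching upper bound the elementary functions $e_S$ and item prices are enough.\medskip

\textbf{Proposition 3.} \emph{For $n\ge6$, every complementary CF is generated by the sum of a modular function and a nonnegative combination of functions $e_S$ with $|S|\le n-2$.}\medskip

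Proof. Call a set \emph{small} if it has at most $n-2$ items. For an open set $W$, let $W^-$ be the union of its proper open subsets. Call $W$ \emph{essential} if it is not small and $W^-\ne W$. The small open sets and the essential sets together form a base.

It suffices to find a function $v$ of the required form that satisfies (G1) and the following condition:
\begin{quote}
$(*)$ $v(V)<v(W)$ whenever $W$ is essential and the open set $V\subsetneq W$ contains all small open subsets of $W$.
\end{quote}
Indeed, by Lemma 1 the function $v+K\sum e_U$, with the sum over small open sets, then generates $f$ for large $K$.\smallskip

\emph{Case 1: some item $z$ lies in no proper open subset of $X$.} Only $X$ and $X-z$ can be essential. For each essential $W$ choose $c\in W\setminus W^-$. Every open set other than $X$ lies in $X-z$, so every open set containing $c$ contains $W$. Consider the function
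$$
A\mapsto[c\in A]\,(|A\cap W|-|W|+1).
$$
It is a modular function plus a sum of functions $e_S$ with $|S|=2$. It is at most $e_W$ everywhere and equals $e_W$ on open sets. Hence the sum of these functions over essential $W$ satisfies (G1) and $(*)$.\smallskip

\emph{Case 2: $X$ is the union of its proper open subsets.} Then $X$ is open and not essential. Let $Z$ be the set of items $z$ with $X-z$ open, and let $r=|Z|$. If $r=0$, take $v=0$. Otherwise let $\delta(T)=|X\setminus T|-|f(X\setminus T)|$, and give weights to the unordered pairs of items:
$$
w_{ab}=\begin{cases}
\delta(ab),&a,b\in Z,\\
\min\{\delta(ab),\delta(b)\}/r,&a\in Z,\ b\notin Z,\\
0,&a,b\notin Z.
\end{cases}
$$
Put $m=\sum w_{ab}\,e_{X\setminus\{a,b\}}$ and $v(A)=m(A)-|A|$. For every non-open $A$ we have $m(A)\le|A|-|f(A)|$: for $|A|=n-1$ or $n-2$ this is built into the weights, and for smaller sets $m(A)=0$. Since $m\ge0$, condition (G1) follows.

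Let $W=X-z$ be essential, and put $D=W\setminus W^-$. Condition $(*)$ concerns only $V=W^-$. The function $m$ vanishes on small open sets, in particular on $W^-$. So we need
$$
G:=\sum_{a\ne z}w_{za}>|D|.
$$
Since $f(W-a)\subseteq W^-$, we have $\delta(za)\ge|D-a|$. Thus the items of $Z-z$ contribute at least $(r-1)|D|-|D\cap Z|$ to $G$. Each $a\notin Z$ has $\delta(a)\ge1$, so it contributes at least $1/r$ unless $D=\{a\}$. We obtain:
\begin{itemize}
\item if $r\ge4$, then $G\ge(r-2)|D|>|D|$;
\item if $r=3$, then $G\ge|D|+(n-4)/3>|D|$;
\item if $r=2$, then $G\ge|D|-1+(n-3)/2>|D|$;
\item if $r=1$, then $G\ge n-2$ for $|D|=1$, and $G\ge n-1$ for $|D|\ge2$.
\end{itemize}
The required inequality can fail only if $r=1$ and $G=|D|=n-1$. Then $W$ is the only essential set, $W^-=\emptyset$, and $w_{za}=\delta(a)=1$ for all $a\ne z$.

In this last situation fix $a\ne z$. We have $f(X-a)=X\setminus\{a,b\}$ for some $b$, and $b\ne z$ because $W^-=\emptyset$. Add $e_S$ to $v$, where $S=X\setminus\{z,a,b\}$. This raises $v(W)-v(W^-)$ from $0$ to $1$. It remains to check (G1) for non-open $A\supseteq S$. If $z\in A$, then $f(A)\supseteq X\setminus\{a,b\}$, so both sides of (G1) increase by $1$. If $z\notin A$, then $f(A)=\emptyset$, and the new value at $A$ is at most $2-|A|\le0$. $\Box$\medskip

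\textbf{Remark.} The worst cases of $\deg f$ and $\operatorname{ar}f$ are now known exactly for $n\ge10$. The worst case of $\deg^+f$ lies between $\gamma n-O(\log n)$ and $0.78n+O(\log n)$. By Proposition 1, the constant $\gamma$ is optimal among CFs that have a base with $\sum_{U\in\mathcal B}2^{|U|}\le2^{n+o(n)}$. Whether richer families of open sets can force a larger constant remains open.

\end{document}
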